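# A Sharp Convergence Threshold for the Second-Order Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of mistakes of the Perceptron algorithm is bounded in terms of the margin and the hinge loss alone, whatever the dimension. We ask whether the second-order Perceptron algorithm shares this property. For instances in the unit ball and margin $\gamma$, it does if and only if its parameter $a$ is at least an explicit threshold, which for $\gamma\le(\sqrt2-1)/2$ equals
$$\frac1{4\gamma}-\frac34+\gamma^2 .$$
Above the threshold the worst-case number of mistakes is linear in the hinge loss, and we identify the optimal coefficient. At the threshold it is quadratic. Below the threshold the algorithm can err on every trial of an infinite sequence with finite hinge loss. We also characterize the limiting distributions of the margins of misclassified examples. Finally, we show that for every fixed $a$ the algorithm can make infinitely many mistakes on data separable with a margin, even when these are drawn i.i.d.

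**Key words.** second-order Perceptron, mistake bounds, kernels, lower bounds

**AMS subject classifications.** 68Q32, 68W40

## 1. Introduction

The Perceptron convergence theorem [3, 9] and its extension to nonseparable data [7, 8] do not mention the dimension of the instances. This is why the Perceptron algorithm can be run with an arbitrary kernel: if some classifier has finite cumulative hinge loss on a bounded sequence, then the algorithm eventually stops making mistakes.

Cesa-Bianchi, Conconi, and Gentile [4] introduced the second-order Perceptron algorithm, which whitens the instances using the correlation matrix of past mistakes, regularized by a parameter $a>0$. Their mistake bound holds in every kernel space and tends to the Perceptron bound as $a\to\infty$. However, the bound is implicit. It depends on the spectrum of the very mistakes being counted, and in infinite dimension it may grow linearly with their number. It therefore leaves a basic question open: *does the second-order Perceptron algorithm converge at all?*

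Later analyses of this algorithm and its relatives [2, 6, 10, 11, 12] are also upper bounds. Closest to our work is the bound of Orabona, Cesa-Bianchi, and Gentile [10], extended by Beygelzimer, Orabona, and Zhang [2]. It gives convergence in each fixed dimension. As we explain in section 2, the inequality behind it also gives convergence in all dimensions when $a>(1-\gamma)^2/(4\gamma)$. We know of no earlier result showing that any condition on $a$ is necessary. In on-line regression, Chen, Qian, Rakhlin, and Zhivotovskiy [5] choose instances adaptively to make a related quadratic potential grow linearly, but they use random labels and impose neither a norm bound nor a margin.

We determine exactly when a dimension-free hinge loss bound exists, and how it grows with the loss. For example, with unit-ball instances and $a=1$ there is no such bound at margin $1/7$. The upper bounds come from treating the direction of the target separately in the usual determinant argument. The lower bounds come from an adversary that stores weight in directions irrelevant to the target and spends it to force further mistakes. Below the threshold, these mistakes store more than they cost.

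## 2. Losing track of the target

Write $z_k=y_tx_t$ if the $k$th mistake occurs on example $(x_t,y_t)$, and set
$$A_k=aI+\sum_{i\le k}z_iz_i^\top,\qquad w_k=A_k^{-1}\sum_{i\le k}z_i .$$
After $k$ mistakes the algorithm predicts $\mathrm{SGN}(w_k^\top x)$, where $\mathrm{SGN}(0)=1$. Including the current instance in the matrix does not change this sign [4, section 3]. We call $w_k^\top z$ the *score* of $z$. With $p_k=w_{k-1}^\top z_k$ and $r_k=z_k^\top A_{k-1}^{-1}z_k$, the Sherman–Morrison formula gives
$$w_k=w_{k-1}+\frac{1-p_k}{1+r_k}A_{k-1}^{-1}z_k,\qquad A_k^{-1}=A_{k-1}^{-1}-\frac{A_{k-1}^{-1}z_kz_k^\top A_{k-1}^{-1}}{1+r_k}.\tag{2.1}$$

On separable data, each mistake of the classical algorithm increases the inner product between its weight vector and the target. A small example shows that the second-order algorithm can lose this progress entirely. Start from a state $(w,A)$, and let $p=w^\top z$ and $r=z^\top A^{-1}z$. After $j$ updates with the same vector $z$, the weight vector and the score of $z$ are
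$$w+\frac{j(1-p)}{1+jr}A^{-1}z\qquad\text{and}\qquad\frac{p+jr}{1+jr}.\tag{2.2}$$
Let $a$ be an integer, and imagine that $w=(-1,7,0)$ and $A=aI$. Put
$$\zeta_1=(1,0,0),\qquad \zeta_2=\tfrac13(2,-2,-1).$$
Then $a$ copies of $\zeta_1$ are all mistakes, and they lead to $w=(0,7,0)$ and $A=a\,\mathrm{diag}(2,1,1)$. Now $\zeta_2$ has $p=-14/3$ and $r=7/(9a)$. Hence $6a$ copies of $\zeta_2$ are all mistakes, and they lead to $w=(2,3,-2)$. The target $(8,2,11)$ has positive inner product with $\zeta_1$, with $\zeta_2$, and with the initial weight vector, yet it is orthogonal to the final one. If unused coordinates are available, the adversary can start again.

**Learning model and notation.** Instances lie in the unit ball of $\ell^2$. This covers every dimension and every kernel bounded by $1$. For radius $R$, replace $a$ by $a/R^2$ and $\gamma$ by $\gamma/R$. We fix a unit vector $u$ and write
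$$s_k=u^\top z_k,\qquad \omega_k=u^\top w_k,\qquad \beta_k=u^\top A_k^{-1}u .$$
We call $s_k$ the *margin* of $z_k$. A vector is *fresh* if it is orthogonal to $u$ and to all vectors used so far.

A *run* is a sequence $z_1,z_2,\dots$ in the unit ball with $p_k\le0$ for all $k$. The mistakes on any sequence of examples form a run. Conversely, given a run, the algorithm errs on all the examples $(-z_k,-1)$. If ties were broken by a coin flip, the same run would be obtained by repeating each tied example until it is misclassified.

For $0<\gamma<1$, let $M(D)=M(a,\gamma,D)$ be the supremum of the number of mistakes over all sequences with hinge loss $\sum_t(\gamma-y_tu^\top x_t)_+\le D$. Equivalently, $M(D)$ is the supremum of the lengths of runs with $\sum_k(\gamma-s_k)_+\le D$.

The known analyses [2, 4, 10] rest on the inequality
$$\sum_{k\le m}(2cs_k-c^2s_k^2)\le ac^2+\sum_{k\le m}z_k^\top A_k^{-1}z_k\qquad(c\in\mathbb R).\tag{2.3}$$
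Each term of the last sum is at most $1/(a+1)$. For $c=2/(1+\gamma)$, each term on the left with $s_k\ge\gamma$ is at least $4\gamma/(1+\gamma)^2$. This gives the sufficient condition $a>(1-\gamma)^2/(4\gamma)$.

Section 3 states the exact condition. Section 4 treats separable data, and section 5 lists what remains open. The proofs of the theorems are in the appendices.

## 3. The threshold

### 3.1. Mistake bounds

Define
$$a^*(\gamma)=\min_{0<c\le2}\ \sup_{\gamma\le s<1}\ \frac{(1-s^2)(1-cs)^2}{cs\,(2-cs)} .\tag{3.1}$$
Our main result is proved in Appendix D.

**Theorem 3.1.** *Fix $0<\gamma<1$ and $a>0$.*

1. *If $a>a^*(\gamma)$, then $M(D)$ is always finite, and $M(D)=(\kappa+o(1))D/\gamma$ as $D\to\infty$. The coefficient $\kappa\in(1,\infty)$ is given by (3.4).*
2. *If $a=a^*(\gamma)$, then $M(D)$ is always finite, and $M(D)=\Theta(D^2)$ as $D\to\infty$.*
3. *If $a<a^*(\gamma)$, then the algorithm errs on every trial of some infinite sequence in which all but finitely many examples have margin at least $\gamma$.*

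*The threshold is positive for every $\gamma$, and $a^*(\gamma)=\frac1{4\gamma}-\frac34+\gamma^2$ for $\gamma\le(\sqrt2-1)/2$.*

We make two comments. First, part 3 also concerns the linear kernel in finite dimension. Truncating the sequence shows that no function of $a$, $\gamma$, and $D$ bounds the number of mistakes in all dimensions.

Second, the bound in [4, Theorem 3.1] is $D/\gamma$ plus a spectral term, and the classical algorithm makes at most $(1+o(1))D/\gamma$ mistakes [8]. Since $\kappa>1$, there is no finite $a$ for which the spectral term is of lower order in the worst case.

### 3.2. The margins of the mistakes

The *margin distribution* of a run of length $m$ is the empirical distribution of $s_1,\dots,s_m$. For the classical algorithm its mean is at most $1/\sqrt m$ in absolute value, and this is the whole convergence proof. The next theorem gives the exact second-order counterpart. Call a probability measure $\mu$ on $[-1,1]$ *admissible* if
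$$\Big(\int s\,d\mu\Big)^2\le\int s^2\,d\mu\ \int\frac{1-s^2}{a+1-s^2}\,d\mu .\tag{3.2}$$

**Theorem 3.2.** *Every run of length $m$ satisfies*
$$\frac{\big(\sum_ks_k\big)^2}{a+\sum_ks_k^2}\le\sum_k\frac{1-s_k^2}{a+1-s_k^2}+\ln\Big(1+\frac ma\Big).\tag{3.3}$$
*Hence every weak limit of margin distributions of runs with lengths tending to infinity is admissible. Conversely, for every admissible $\mu$ there are runs of lengths $m=1,2,\dots$ whose margin distributions converge weakly to $\mu$.*

The theorem determines the smallest asymptotic loss per mistake for every continuous loss function of the margin. For the hinge loss it gives
$$\frac1\kappa=\min_{\mu\text{ admissible}}\int\Big(1-\frac s\gamma\Big)_+d\mu .\tag{3.4}$$

It also explains the failure. No point mass at a positive margin is admissible, but a mixture of small and large margins can be. For $a=1$, put mass $49/54$ at $1/7$ and mass $5/54$ at $1$. After division by $\int s^2d\mu$, condition (3.2) reads $\frac49\le\frac{49}{54}\cdot\frac{48}{97}$, which holds strictly. Thus convergence is destroyed by a small fraction of very *easy* examples.

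## 4. Separable data

### 4.1. Fixed parameter

The sequence in part 3 of Theorem 3.1 begins with finitely many margin violations. These can be removed at the cost of a constant factor in the margin. The following two theorems are proved in Appendix E.

**Theorem 4.1.** *For every $a>0$ there is an infinite sequence, linearly separable with margin $1/(500(a+1))$, on which the algorithm errs at every trial.*

By (2.3), this cannot happen at margin $1/(4a)$. So the order of the margin is optimal for $a\ge1$. The failure also does not require an adversarial ordering.

**Theorem 4.2.** *For all $a>0$ and $0<\delta<1$ there is a distribution on examples, linearly separable with a positive margin, such that the algorithm makes infinitely many mistakes on an i.i.d. sequence with probability at least $1-\delta$.*

### 4.2. Increasing parameter

An increasing parameter $a_k$ was proposed in [4, section 4.1] as a way of tuning $a$. Our results give it a second purpose, since it restores convergence. The following observation comes directly from the analysis there.

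Let $U=\sum_ks_k\ge\gamma m-D$. The first inequality of [4, (C.4)] and the Cauchy–Schwarz inequality give
$$U^2\le\Big(a_m+\sum_ks_k^2\Big)\sum_{k\le m}\frac1{a_k+1}.$$
Take $a_k=\sqrt k$ and use $\sum_ks_k^2\le\sum_k|s_k|\le U+2D$. Then $(U-\sqrt m)^2\le3m+4\sqrt m\,D$, and so
$$\gamma m\le D+3\sqrt m+2m^{1/4}\sqrt D .$$
Thus $m\le9/\gamma^2$ on separable data, and $m\le(1+o(1))D/\gamma$ as $D\to\infty$, without knowledge of $\gamma$.

## 5. Conclusions and open problems

The second-order Perceptron algorithm has a dimension-free hinge loss bound exactly when $a\ge a^*(\gamma)$. No fixed parameter makes it converge on all data separable with a margin.

We leave three questions. First, for sequences with no margin violation at all and $\gamma\to0$, we have located the threshold only up to a constant factor. Second, our lower bounds use the linear kernel on $\ell^2$, and one may ask which other kernels permit divergence. Third, Theorem 4.2 does not say how fast the number of mistakes can grow on i.i.d. data.

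## Appendix A. Upper bounds

Put
$$\chi(s)=\frac a{a+1-s^2},\qquad\psi(c,s)=(1-cs)^2-\chi(s).$$
For $c\in\mathbb R$, let $d_k=w_k-cu$ and $\Phi_k=d_k^\top A_kd_k$. Since $d_k=d_{k-1}+(1-p_k)A_k^{-1}z_k$, expanding the square gives
$$\Phi_k=\Phi_{k-1}+(1-cs_k)^2-\frac{(1-p_k)^2}{1+r_k}.\tag{A.1}$$
This is the standard identity for recursive least squares; see, e.g., [1, 2].

Let $f_1,f_2,\dots$ be an orthonormal basis of a second copy of $\ell^2$. Set $\hat z_k=(z_k,\sqrt a f_k)$ and $\hat u=(u,0)$. The device of giving each example a private coordinate is familiar from [7]. Gram–Schmidt orthogonalization, *starting with $\hat u$*, gives an orthogonal decomposition
$$\hat z_k=s_k\hat u+\pi_k+o_k ,$$
where $\pi_k$ lies in $\mathrm{span}(\hat u,\hat z_1,\dots,\hat z_{k-1})$ and $o_k$ is orthogonal to this span. The vectors $o_k$ are mutually orthogonal, and
$$a\le\|o_k\|^2\le a+1-s_k^2-\|\pi_k\|^2.\tag{A.2}$$

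**Lemma A.1.** *For every run of length $m$ and every $c\in\mathbb R$,*
$$\Phi_m+\frac a{(a+1)^2}\sum_{k\le m}\|\pi_k\|^2\le ac^2+\sum_{k\le m}\psi(c,s_k)+\ln\Big(1+\frac ma\Big).$$

*Proof.* The Gram determinant of $\hat z_1,\dots,\hat z_k$ is $a^k\det(A_k/a)$. Hence the squared distance of $\hat z_k$ from $\mathrm{span}(\hat z_1,\dots,\hat z_{k-1})$ is $a(1+r_k)$. It follows that $\rho_k=\|o_k\|^2/(a(1+r_k))$ lies in $(0,1]$.

The squared distance of $\hat u$ from $\mathrm{span}(\hat z_1,\dots,\hat z_m)$ is $a\beta_m$. Computing the Gram determinant of all $m+1$ vectors with $\hat u$ first, and then with $\hat u$ last, gives
$$\prod_{k\le m}\rho_k=a\beta_m\ge\frac a{u^\top A_mu}\ge\frac a{a+m}.$$
By (A.2),
$$\frac1{1+r_k}=\frac{a\rho_k}{\|o_k\|^2}\ge\frac a{\|o_k\|^2}-(1-\rho_k)\ge\chi(s_k)+\frac{a\|\pi_k\|^2}{(a+1)^2}+\ln\rho_k .$$
Now sum (A.1), using $(1-p_k)^2\ge1$ and $\Phi_0=ac^2$. ∎

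At the threshold, the sum of the $\psi(c,s_k)$ need not be negative. The next lemma instead uses the fact that mistakes force the $\pi_k$ to be large in total.

**Lemma A.2.** *If $\psi(c,\cdot)\le0$ on $[\gamma,1]$ for some $c>0$, then $M(D)=O(1+D^2)$.*

*Proof.* Here $C$ denotes constants depending only on $a,\gamma,c$. Take a run of length $m$ with hinge loss at most $D$, and let $F=1+D+\ln(1+m/a)$. Since $\psi(c,s)\le C(\gamma-s)_+$ on $[-1,1]$, Lemma A.1 gives
$$\max_{k\le m}\Phi_k\le CF,\qquad\sum_{k\le m}\|\pi_k\|^2\le CF.$$
Write $w_k=\omega_ku+g_k$, so that $\|g_k\|^2\le\Phi_k/a\le CF$. For $x\perp u$ we have $x^\top z_k=(x,0)^\top(\pi_k+o_k)$. Bessel's inequality therefore gives, for any index set $J$,
$$\sum_{k\in J}(x^\top z_k)^2\le2\|x\|^2\Big(a+1+\sum_{k\in J}\|\pi_k\|^2\Big).\tag{A.3}$$

We show that $m\le CF^2$, which implies the lemma. We may assume that $m/F^2$ exceeds a large constant. Then at most $2D/\gamma\le m/4$ margins are below $\gamma/2$. For $k\ge m/2$, (A.3) gives
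$$\frac{\gamma^2m}{16}(\omega_k-c)^2\le\sum_{i\le k}\big(d_k^\top z_i-g_k^\top z_i\big)^2\le2\Phi_k+2\sum_{i\le k}(g_k^\top z_i)^2\le CF^2.$$
Hence $\omega_k\ge c/2$ for these $k$.

Let $\hat w_k$ be the shortest vector satisfying $\hat w_k^\top\hat z_i=1$ for all $i\le k$. It lies in the span of these $\hat z_i$, and its first component is $w_k$. Thus
$$0\ge p_k=\hat w_{k-1}^\top\hat z_k=\omega_{k-1}s_k+\hat w_{k-1}^\top\pi_k ,$$
and consequently
$$\sum_{k\le m}(\hat w_{k-1}^\top\pi_k)^2\ge(m/4-1)(c\gamma/4)^2.\tag{A.4}$$

We now bound this sum from above. The increments $\hat w_k-\hat w_{k-1}$ are orthogonal, with squared norms $(1-p_k)^2/(a(1+r_k))$. By (A.1), for $j\le k$,
$$\|\hat w_k-\hat w_j\|^2\le C(k-j+F).$$
Also, $\hat w_j^\top\pi_k=w_j^\top z_k-\omega_js_k=g_j^\top z_k$ for $j<k$. Cut $\{1,\dots,m\}$ into intervals $(j,j+\ell]$, where $\ell=\lceil\sqrt m\rceil$ and the last may be shorter. For $k$ in such an interval,
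$$(\hat w_{k-1}^\top\pi_k)^2\le C(\ell+F)\|\pi_k\|^2+2(g_j^\top z_k)^2 .$$
Summing, and applying (A.3) on each interval, bounds the left side of (A.4) by
$$C(\ell+F)F+CF(m/\ell+1+F)\le C(F\sqrt m+F^2).$$
Therefore $m\le CF^2$. ∎

## Appendix B. Extending a run

We need two tools. Both reflect the familiar fact that ridge regression is Gaussian conditioning.

*Discarding coordinates.* Suppose the run so far lies in $\mathbb Ru\oplus V$, where $V\perp u$ is finite-dimensional, and all later vectors lie in $V^\perp$. Let $P$ be the orthogonal projection onto $V^\perp$. Then $Pw_k$ and $PA_k^{-1}P$ obey (2.1), with the same $p_k$ and $r_k$. We may therefore continue in $V^\perp$ from the state
$$w=\omega u,\qquad A^{-1}=\beta uu^\top+a^{-1}(I-uu^\top),\tag{B.1}$$
where $\omega$ and $\beta$ have their current values.

*Copying a run.* In the next lemma, runs are not required to lie in the unit ball.

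**Lemma B.1.** *Suppose a finite run ends with $\omega=0$, and let $\beta$ be its final value of $u^\top A^{-1}u$. Let $G$ be the Gram matrix of another finite run, and let $s$ be a vector with $G\succeq a\beta ss^\top$. Then the first run can be continued by vectors with margins $s_i$ and squared norms at most $G_{ii}+s_i^2$, after which*
$$\omega=a\beta\,s^\top(aI+G)^{-1}\mathbf 1 .$$
*Throughout the continuation, the new vectors have the same scores as their counterparts in the second run.*

*Proof.* Choose vectors $\xi_i$ in a fresh subspace with Gram matrix $G-a\beta ss^\top$, and let $Z$ have columns $s_iu+\xi_i$. In the current state $(w,A)$,
$$Z^\top w=0,\qquad Z^\top A^{-1}Z=G/a,\qquad u^\top A^{-1}Z=\beta s^\top .$$
Updating with the columns of $Z$ produces the weight vector
$$w+A^{-1}Z(I+Z^\top A^{-1}Z)^{-1}(\mathbf 1-Z^\top w),\tag{B.2}$$
and likewise for each initial segment of the columns. The same formula describes the second run from the state $(0,aI)$. All claims follow. ∎

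## Appendix C. Runs with prescribed margins

Minimizing a quadratic in $c$ shows that
$$\mu\text{ is admissible}\iff\min_c\int\psi(c,s)\,d\mu\ge0.\tag{C.1}$$
In particular, the admissible measures form a convex, weakly compact set, which contains the point mass at $0$.

For finitely supported $\mu$, call a sequence $t_1,t_2,\dots$ in its support *balanced* if each atom $t$ occurs $k\mu(\{t\})+O(1)$ times among the first $k$ terms. Always choosing the atom with the largest deficit gives such a sequence, because the deficits sum to zero and never fall below $-1$.

**Lemma C.1.** *Let $\mu$ be admissible and finitely supported, with $\int s^2d\mu<1$, and let $(t_k)$ be balanced. There is a constant $B$ such that the following holds for all large integers $N$, with $\theta=\sqrt{1-B/N}$. Some run consists of $O(N)$ vectors followed by $\lfloor N^2/(4B)\rfloor$ vectors with margins $\theta t_1,\theta t_2,\dots$. If (3.2) is strict, the second part can be taken infinite.*

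*Proof.* Let $c$ attain the minimum in (C.1), and let $\Delta\ge0$ be that minimum. Note that $\Delta>0$ if (3.2) is strict. Put $b_k=1-ct_k$. Optimality of $c$ gives
$$\int s(1-cs)\,d\mu=0,\qquad \bar b:=\int(1-cs)\,d\mu=\int(1-cs)^2d\mu\ge\int\chi\,d\mu>0.\tag{C.2}$$
Fix $\eta>0$ with $(1+\eta)^2\ge(1+1/a)\max_kb_k^2$, and let $\Lambda=3(|c|+1+\eta)$.

We shall choose constants $\varepsilon$, $K$, $B$ in this order, and then take $N$ large; in particular $\theta^2\ge1/2$. The letter $C$ denotes constants independent of $\varepsilon,K,B,N$. Put $c'=c/\theta$.

*Step 1: the prefix.* Present $N$ pairs $u,-u$. This is a run, and it ends with $w=0$ and $\beta=1/(a+2N)$.

Next apply Lemma B.1 with $G=I_n/2$ and $s=\tau\mathbf 1$, where $\tau=c'(a+1/2)/(a\beta n)$. For a suitable $n=O(N)$ we have $a\beta n\tau^2\le1/2$ and $\tau^2\le1/2$. So the lemma applies, the vectors lie in the unit ball, and afterwards $\omega=c'$.

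Discard the coordinates used so far, other than $u$, as in (B.1). From now on $w$ and $A$ refer to the reduced state. Finally, present $n_0=\lfloor(a+1)N\rfloor+1$ fresh unit vectors, each of which has score $0$, and reset the index $k$ to $0$. At all later times $A_k^{-1}\preceq I/a$ and $\beta_k\le1/(2N)$.

*Step 2: the invariant.* Let $d_k=w_k-c'u$ and $q_k=A_kd_k$. Let $g_k$ and $h_k$ be their respective projections onto $u^\perp$. Put
$$\Phi_k=d_k^\top q_k,\qquad X_k=\|g_k\|^2,\qquad Y_k=\|h_k\|^2 .$$
Initially $\Phi_0=n_0/(a+1)\in(N,N+1]$, $X_0=n_0/(a+1)^2$, $Y_0=n_0$, and $u^\top q_0=0$. We maintain
$$N/2\le\Phi_k\le2N,\qquad X_k\ge\varepsilon N,\qquad Y_k\le KN.\tag{C.3}$$

The margins will be $\theta t_k$, so that $q_k=q_{k-1}+b_kz_k$. By (C.2) and balance, $|u^\top q_k|\le C$. Under (C.3) we also have $(u^\top d_k)^2\le\beta_k\Phi_k\le1$. Therefore
$$|\theta\omega_k|\le|c|+1,\qquad g_k^\top h_k=\Phi_k-(u^\top d_k)(u^\top q_k)\in[N/3,3N].\tag{C.4}$$

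*Step 3: the next vector.* Assume (C.3) up to time $k-1$, and omit the subscript $k-1$. Set $p=-\eta$ if $\Phi>N$, and $p=0$ otherwise. With $e_k$ a fresh unit vector, define
$$z_k=\theta t_ku+\theta\sqrt{1-t_k^2}\;e_k-\frac\Lambda Nh+\frac\lambda Xg,\qquad\lambda=\frac\Lambda Ng^\top h-\theta t_k\omega+p .$$
Then $u^\top z_k=\theta t_k$ and $w^\top z_k=p\le0$. By (C.4) and the choice of $\Lambda$, we have $0\le\lambda\le C$.

The sum of the last two terms of $z_k$ is orthogonal to $u$ and $e_k$. Its squared norm is at most $B/N$, where we define $B=(\Lambda\sqrt K+C/\sqrt\varepsilon)^2$. Hence $\|z_k\|\le1$. It remains to verify (C.3) at time $k$. The one-step estimates below also hold for all earlier steps.

*Step 4: bounds on $\Phi_k$.* Apply (A.1) with $c'$ in place of $c$. Each step changes $\Phi$ by at most $C$. Since $r_k\le1/a$, a step with $p=-\eta$ cannot increase $\Phi$. Thus $\Phi_k\le N+C\le2N$.

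Freshness gives $r_k\ge\theta^2(1-t_k^2)/a$. So a step with $p=0$ satisfies
$$\Phi_k-\Phi_{k-1}\ge b_k^2-\frac a{a+\theta^2(1-t_k^2)}\ge\psi(c,t_k)-\frac BN .$$
Let $j\le k$ be the last index with $\Phi_j>N$. If $j<k$, then steps $j+2,\dots,k$ have $p=0$, and balance gives
$$\Phi_k\ge N-C+(k-j-1)(\Delta-B/N).$$
This is at least $N/2$ for $k\le N^2/(4B)$. If $\Delta>0$ and $N\ge B/\Delta$, it is at least $N/2$ for all $k$.

*Step 5: lower bound on $X_k$.* We have $X\le2N/a$ and $|g^\top A^{-1}u|\le\sqrt{X/(aN)}$. Moreover,
$$g^\top A^{-1}h=X-(u^\top q)\,g^\top A^{-1}u,\qquad g^\top A^{-1}e_k=0,\qquad\lambda\,g^\top A^{-1}g\ge0 .$$
Hence $g^\top A^{-1}z_k\ge-C\sqrt{X/N}$.

The coefficient $(1-p)/(1+r_k)$ in (2.1) lies in $[a/(a+1),1+\eta]$. The component of $A^{-1}z_k$ along $e_k$ is $\theta\sqrt{1-t_k^2}/a$. Expanding $\|g_k\|^2$ therefore gives
$$X_k-X_{k-1}\ge\frac{1-t_k^2}{2(a+1)^2}-C\sqrt{X_{k-1}/N}.\tag{C.5}$$
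Choose $0<\varepsilon\le1/(2(a+1))$ so small that, for this $C$,
$$C\sqrt{2\varepsilon}\le\frac{\int(1-s^2)\,d\mu}{2(a+1)^2}.$$
Then $X_0>2\varepsilon N$. Let $j\le k$ be the last index with $X_j>2\varepsilon N$, and suppose $j<k$. Step $j+1$ decreases $X$ by at most $C$. By (C.5) and balance, steps $j+2,\dots,k$ together decrease it by at most $C$. So in all cases $X_k\ge2\varepsilon N-C\ge\varepsilon N$.

*Step 6: upper bound on $Y_k$.* From $q_k=q_{k-1}+b_kz_k$ and (C.4),
$$Y_k\le Y+2b_k\Big(-\frac\Lambda NY+\frac{\lambda\,g^\top h}X\Big)+b_k^2\le\Big(1-\frac{2\Lambda b_k}N\Big)Y_{k-1}+\frac C\varepsilon .$$
For large $N$ the factors $1-2\Lambda b_i/N$ are positive. By balance, their product over any $\ell$ consecutive indices is at most $2\exp(-2\Lambda\bar b\ell/N)$. Since $\bar b>0$, iterating gives $Y_k\le2Y_0+CN/\varepsilon$. This is at most $KN$ for a suitable $K$ independent of $B$ and $N$. The induction is complete. ∎

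## Appendix D. Proofs of Theorems 3.1 and 3.2

We use the following consequence of Carathéodory's theorem. Given a probability measure on a compact interval and finitely many continuous functions, some finitely supported probability measure on that interval gives these functions the same integrals.

*Proof of Theorem 3.2.* The left side in Lemma A.1 is nonnegative, and minimizing the right side over $c$ gives (3.3). Clearing the denominator, dividing by $m^2$, and passing to the limit gives (3.2).

For the converse, first let $\mu$ satisfy the hypotheses of Lemma C.1. For large $m$, take $N=\lceil m^{2/3}\rceil$ and truncate the run to length $m$. The prefix has length $o(m)$ and $\theta\to1$, so the margin distributions converge to $\mu$.

Such measures are weakly dense among the admissible ones. Indeed, mix in a little mass at $0$, and then match the integral of $\chi$ and any finite number of moments by a finitely supported measure. A diagonal argument finishes the proof. ∎

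*Proof of Theorem 3.1.* The supremum in (3.1) is positive and lower semicontinuous in $c$. It is finite at $c=1$ and tends to infinity as $c\to0$. So the minimum is attained, say at $c^*$, and $a^*>0$. For $\gamma\le s<1$,
$$\psi(c,s)\le0\iff(1-s^2)(1-cs)^2\le a\,cs(2-cs).$$
If this holds for all such $s$, then $0<c\le2$. It follows that
$$W(a):=\min_{c\in\mathbb R}\max_{\gamma\le s\le1}\psi(c,s)\le0\iff a\ge a^* .$$
The integral $\int\psi(c,s)\,d\mu$ is convex in $c$, linear in $\mu$, and continuous in each. The probability measures on $[\gamma,1]$ form a compact convex set. Sion's minimax theorem [13] therefore gives
$$W(a)=\max_{\mu\text{ on }[\gamma,1]}\ \min_c\int\psi(c,s)\,d\mu.\tag{D.1}$$

*Part 3.* Here $W(a)>0$, so some $\mu$ on $[\gamma,1]$ satisfies (3.2) strictly. Moving its mass slightly, we may assume that it is supported on $[\gamma',1]$ for some $\gamma'>\gamma$. We may also take its support finite. Strictness implies $\int s^2d\mu<1$. Apply Lemma C.1 with $N$ so large that $\theta\gamma'\ge\gamma$.

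*Part 2.* Lemma A.2 with $c=c^*$ gives $M(D)=O(1+D^2)$ for every $a\ge a^*$.

For the lower bound, take a weak limit point of maximizers in (D.1) as $a\uparrow a^*$. This is a measure on $[\gamma,1]$ that is admissible for $a^*$, and we may replace it by one with finite support. It is not the point mass at $1$, which is inadmissible. So Lemma C.1 gives a run of length $\Omega(N^2)$. Each prefix vector has hinge loss at most $2$, and each later vector has hinge loss at most $1-\theta\le B/N$. The total loss is $O(N)$, so $M(D)=\Omega(D^2)$.

*Part 1.* Now $\psi(c^*,s)<0$ on $[\gamma,1)$ and $\psi(c^*,1)\le0$. By (C.1), the only measure on $[\gamma,1]$ that could be admissible is the point mass at $1$, and it is not. By compactness, the minimum in (3.4) is positive. It is less than $1$, because a measure on $\{-\gamma,\gamma\}$ with a sufficiently small positive mean is admissible.

By the first half of Theorem 3.2 and compactness, every run of length $m$ has hinge loss at least $(1/\kappa-o(1))\gamma m$. By the second half, there are runs of every length $m$ with loss $(1/\kappa+o(1))\gamma m$. This proves part 1.

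*The closed form.* At $c=2$, the ratio in (3.1) equals $\frac1{4s}-\frac34+s^2$. This function is convex and takes the value $1/2$ at $s=1$. Its value at $\gamma$ is at least $1/2$ exactly when $(\gamma-1)(4\gamma^2+4\gamma-1)\ge0$, that is, when $\gamma\le(\sqrt2-1)/2$. In that range the supremum for $c=2$ is attained at $s=\gamma$. Since $2\gamma<1$, the ratio at $s=\gamma$ is decreasing in $c\in(0,2]$. Hence $c=2$ is optimal. ∎

## Appendix E. Proofs of Theorems 4.1 and 4.2

Let $n=\lceil2a\rceil$. In both proofs we first work with parameter $n$ and allow squared norms up to $2$.

*Proof of Theorem 4.1.* We build a finite block that realizes the example of section 2. Present $L=50n(n+1)$ orthonormal vectors $e_i$, and let $f=L^{-1/2}\sum_ie_i$. Let $E$ be spanned by $f$ and two directions orthogonal to all the $e_i$. Choose orthonormal coordinates on $E$ in which $f=(-1,7,0)/\sqrt{50}$, and put $T=(I+ff^\top/n)^{1/2}$. The space $E$ is invariant under $A$, and on $E$ we have
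$$A=nT^2,\qquad w=\frac{\sqrt L}{n+1}f=T^{-1}(-1,7,0).$$
Now present $n$ copies of $T\zeta_1$ and then $6n$ copies of $T\zeta_2$. The pair $(Tw,\,T^{-1}AT^{-1})$ evolves exactly as in section 2. So the block is a run, and it ends with $w=T^{-1}(2,3,-2)$.

Define
$$u_0=\tfrac1{14}T^{-1}(8,2,x),\qquad x=11-\frac{57}{50(n+1)}.$$
Then $\|u_0\|^2\le189/196<1$. Since $T^{-2}=I-ff^\top/(n+1)$,
$$14\,u_0^\top w=22-2x-\frac{6\cdot19}{50(n+1)}=0 .$$
The three kinds of vectors in the block are as follows.

| Vector | Inner product with $u_0$ | Squared norm |
|---|---|---|
| $e_i$ | $3/(350(n+1))$ | $1$ |
| $T\zeta_1$ | $4/7$ | $1+1/(50n)$ |
| $T\zeta_2$ | $(12-x)/42\in(1/42,\,1/21)$ | $1+256/(450n)$ |

Let $G$ be the Gram matrix of the block, and let $s$ list its inner products with $u_0$. Then
$$G\succeq ss^\top,\qquad G_{ii}+s_i^2\le2,\qquad s^\top(nI+G)^{-1}\mathbf 1=u_0^\top w=0 .$$
Since $n\beta\le1$ always, Lemma B.1 appends a copy of the block whenever $\omega=0$, and the copy again ends with $\omega=0$. Starting from the empty run, we obtain an infinite run with squared norms at most $2$ and margins at least $3/(350(n+1))$.

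To return to parameter $a$, let $\tau^2=(n-2a)/(a+1)<1$. Replace each $z_k$ by $(z_k+\tau e_k')/\sqrt{2+\tau^2}$, where the $e'_k$ are orthonormal and orthogonal to everything else. For each initial segment, the old and new Gram matrices $H$ and $H'$ satisfy
$$aI+H'=(nI+H)/(2+\tau^2).$$
In terms of the regularized Gram matrix $Q$, we have $p_k=Q_{k,<k}(Q_{<k,<k})^{-1}\mathbf 1$, which is invariant under scaling of $Q$. So the new sequence is a run with parameter $a$ in the unit ball. Its margins are at least
$$\frac{3}{350\sqrt3\,(2a+2)}>\frac1{500(a+1)}.\qquad∎$$

*Proof of Theorem 4.2.* We modify the infinite run with parameter $n$ so that every vector has positive score at all times after its last occurrence.

*Within a block.* Give the first $L$ vectors length $\sigma<1$, close to $1$, and use $T^2=I+\sigma^2ff^\top/n$. After these vectors, $Tw=\rho\,(-1,7,0)$, where $\rho<1$ and $\rho\to1$ as $\sigma\to1$.

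By (2.2), the score of $T\zeta_1$ is negative before each of its $n$ updates, and equals $(1-\rho)/2>0$ afterwards. The score of $T\zeta_2$ is then $(1-15\rho)/3$, slightly above $-14/3$. So it is negative before each of its $6n$ updates and positive afterwards. These last updates move $Tw$ along $(1,-2,-1)$, and hence increase the score of $T\zeta_1$.

Each of the first $L$ vectors has positive score once presented. After the first phase its score is a positive multiple of $(-1,7,0)^\top Tw$. This quantity stays at least $19$ when $\sigma=1$, so it stays positive for $\sigma$ near $1$.

Project $u_0$ onto the orthogonal complement of the new final weight vector. For $\sigma$ near $1$, its inner products with the block remain positive. Multiply it by a small $\varepsilon>0$, and chain copies of the block by Lemma B.1 as before.

*After a block.* Let $z$ belong to a completed copy, let $(w,A)$ be the state at the end of that copy, and let $\beta=u^\top A^{-1}u$. Every later vector $z'$ is a multiple of $u$ plus a vector that is fresh at this time. Hence
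$$\Big(z-\frac{u^\top A^{-1}z}\beta\,u\Big)^\top A^{-1}z'=0 .$$
By (B.2) and $u^\top w=0$, at every later time $k$,
$$w_k^\top z=w^\top z+\frac{u^\top A^{-1}z}\beta\,\omega_k .$$
The sequence $\beta_k$ is nonincreasing. So Lemma B.1, applied to initial segments of later copies, gives $|\omega_k|\le C\varepsilon\beta$, with $C$ depending only on the block. Also $|u^\top A^{-1}z|\le\sqrt2/n$. The scores $w^\top z$ take finitely many positive values, which do not depend on $\varepsilon$ or on the copy. For small $\varepsilon$, all later scores are therefore positive.

*The distribution.* Multiply all vectors by $\sqrt{a/n}\le1/\sqrt2$. This preserves all scores and gives a run with parameter $a$ in the unit ball, with margins bounded away from $0$. List its distinct vectors in order as $v_1,v_2,\dots$. Each occurs in at most $6n$ consecutive positions. Give the example $(-v_i,-1)$ probability $P_i>0$, where
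$$\sum_{j>i}P_j\le\frac{\delta\,2^{-i}}{6n}P_i .$$
Suppose the mistakes so far follow the run, and its next vector is $v_i$. Draws with index below $i$ are classified correctly and change nothing. A draw with index at least $i$ occurs almost surely. The first such draw has index exactly $i$, and so continues the run, except with probability at most $\delta2^{-i}/(6n)$. By a union bound, the mistakes follow the entire infinite run with probability at least $1-\delta$. ∎

## References

[1] K. Azoury and M. Warmuth, *Relative loss bounds for on-line density estimation with the exponential family of distributions*, Machine Learning, 43 (2001), pp. 211–246.

[2] A. Beygelzimer, F. Orabona, and C. Zhang, *Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret*, in Proceedings of the 34th International Conference on Machine Learning, 2017; arXiv:1702.07958.

[3] H. Block, *The Perceptron: A model for brain functioning*, Rev. Modern Phys., 34 (1962), pp. 123–135.

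[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile, *A second-order Perceptron algorithm*, SIAM J. Comput., 34 (2005), pp. 640–668.

[5] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, *Self-normalized martingales and uniform regret bounds for linear regression*, arXiv:2605.01628, 2026.

[6] K. Crammer, A. Kulesza, and M. Dredze, *Adaptive regularization of weight vectors*, in Advances in Neural Information Processing Systems 22, 2009, pp. 414–422.

[7] Y. Freund and R. Schapire, *Large margin classification using the Perceptron algorithm*, Machine Learning, 37 (1999), pp. 277–296.

[8] C. Gentile, *The robustness of the p-norm algorithms*, Machine Learning, 53 (2003), pp. 265–299.

[9] A. Novikoff, *On convergence proofs on Perceptrons*, in Proceedings of the Symposium on the Mathematical Theory of Automata, Vol. XII, 1962, pp. 615–622.

[10] F. Orabona, N. Cesa-Bianchi, and C. Gentile, *Beyond logarithmic bounds in online learning*, in Proceedings of the 15th International Conference on Artificial Intelligence and Statistics, PMLR 22, 2012, pp. 823–831.

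[11] F. Orabona and K. Crammer, *New adaptive algorithms for online classification*, in Advances in Neural Information Processing Systems 23, 2010, pp. 1840–1848.

[12] F. Orabona, K. Crammer, and N. Cesa-Bianchi, *A generalized online mirror descent with applications to classification and regression*, Machine Learning, 99 (2015), pp. 411–435.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.
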